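# Protocol Coding through a Reordering Buffer: An Inverse-Square Capacity Law for a Fixed Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station can reach secondary devices by modulating the order in which it sends the packets of its primary users. Popovski and Utkovski analyzed this form of protocol coding for two users whose packets are permuted inside fixed frames. We remove the frames and allow every reordering that a buffer of $B$ packets permits. The number of users is arbitrary but fixed, and the traffic is generated by an ergodic finite Markov chain that the base station observes. The receiver sees only the transmitted addresses, through a finite memoryless channel without feedback.

We prove that the capacity is $I^*-(\Gamma+o(1))/B^2$ as $B\to\infty$, where $I^*$ is the mutual information under the stationary address distribution. The constant $\Gamma$ is finite and is characterized exactly, though not in closed form, by a Gaussian tracking problem. For two users with distinguishable addresses, the noise enters $\Gamma$ only through one correlation coefficient. If the traffic covariance is nonsingular, $\Gamma$ strictly exceeds twice a Dirichlet eigenvalue, however noisy the channel. For memoryless traffic, it follows that a receiver which sees the arrivals has a strictly smaller leading loss.

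## I. Introduction

### A. Motivation and Initial Observations

A deployed network usually tolerates some delay in the delivery of its packets. Protocol coding [1] converts this tolerance into a communication channel. The base station (BS) chooses the order of the waiting packets, and a simple secondary device reads a message from their addresses. The basic question is how much secondary rate a given delay buys.

Suppose that a fair coin addresses each packet to Alice or Bob, and that addresses are read without error. A BS that could choose the addresses freely would send one bit per slot. In [1] the BS permutes frames of $F$ packets, which requires storing $B=F-1$ packets. The traffic dictates the composition of each frame, and the entropy of that composition, about $\frac12\log F$, is lost to the message. The loss per slot is about $(\log B)/(2B)$.

The same storage can be used without frames. The BS follows a codeword, and the buffer absorbs the difference between the codeword and the traffic. This difference is a random walk, which needs about $B^2$ slots to exhaust the packets of one user. One may therefore hope for a loss of order $1/B^2$.

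There are three difficulties. Announcing the exact slot in which a correction starts costs order $\log B$. Restoring the balance by a run of packets to one user wastes order $B$ slots. Finally, noise might conceal small corrections, so it is unclear whether they must be paid for at all. We resolve these difficulties and characterize the leading term of the loss.

### B. Related Work and Contributions

The frame model was developed in [1]–[3] using Shannon's strategies for causal state information [4]. These works treat two addresses and memoryless traffic. The restriction to two addresses is pointed out in [1], and the absence of traffic memory in [3].

Permuting channels with storage were studied combinatorially in [5], and covert signalling through packet order in [6]. The relation between delay and protocol overhead goes back to Gallager [7], and timing channels through queues to [8]. Our model also resembles the energy-harvesting channel with a finite battery, for which multi-letter formulas and constant-gap approximations are known [9].

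The closest quantitative results concern privacy. The anonymity of a mix with a finite buffer [10] is the largest entropy of the output order *given the arrivals*. For two equally loaded users it equals $\log(2\cos\frac{\pi}{B+3})$, which is about $\pi^2/(2B^2)$ below $\log 2$. Li, Khisti and Mahajan [11] found a single-letter formula for the least information that a battery leaks about an i.i.d. demand. Neither result provides a code for a receiver that does not know the arrivals. To our knowledge, even the order of the loss for such a receiver has not been established in the literature.

Our contributions are as follows.

1. For a fixed number of users, Markov traffic and a finite memoryless channel, $B^2$ times the loss converges to a finite constant, which we characterize (Theorem 1).
2. For nonsingular traffic covariance, this constant lies strictly above an eigenvalue bound that does not depend on the noise level (Theorem 2).
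3. For memoryless traffic, a receiver that knows the arrivals does at least as well as that bound (Proposition 2).

Our starting identity extends the cascade decomposition in [1]. We select codewords by the Poisson functional representation of Li and El Gamal [12]. The entropy balance in Appendix D and the scheduler in Appendix E are adapted from [11], and Lemma 3 is a stopping-time version of dyadic chaining. Constants defined by Gaussian coding problems also occur in the quantization of Brownian paths [13].

## II. System Model

### A. Communication Scenario

The BS serves $K\ge2$ users. In slot $t$ a packet with address $A_t$ arrives, and then a packet with address $X_t$ is sent. The address $A_t$ is a function of the state of a finite, irreducible, aperiodic Markov chain, the *traffic chain*, which the BS observes. The stationary address distribution $P$ is positive. The traffic is *memoryless* if the $A_t$ are i.i.d.

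The buffer state $Z_t$ lists the number of stored packets of each user. Its entries sum to $B$, and

$$Z_t=Z_{t-1}+e_{A_t}-e_{X_t}\ge0 \tag{1}$$

must hold in every slot, where $e_k$ is the $k$th unit vector. No packet is dropped or created, and the waiting time accumulated per arriving packet is $B$ slots. Permuting frames of length $B+1$ is one way to satisfy (1). The initial states of the buffer and the chain are fixed and arbitrary.

The BS can reach any buffer state $z'$ by *direct moves*. If the arriving user $k$ has $Z(k)<z'(k)$, the BS serves some $j$ with $Z(j)>z'(j)$. Otherwise it serves $k$. This takes $O(B)$ slots on average.

A code chooses $X_t$ as a function of a uniform message $M$ and the history of the traffic chain through slot $t$.

### B. Error Models for the Secondary Channel

Each address passes through a memoryless channel $W(y|x)$ with a finite output alphabet. The receiver sees only the outputs $Y_t$, and there is no feedback. Let $C_B$ be the capacity per slot under vanishing average error probability. Logarithms are natural. We write

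$$Q=PW,\qquad I^*=I(P,W),\qquad \Delta_B=I^*-C_B .$$

Users with identical rows of $W$ can be merged without changing $C_B$. If one user remains, then $C_B=I^*=0$. We therefore assume throughout that **the $K\ge2$ rows of $W$ are distinct**.

We use the canonical coordinates of a pair $(X,Y)\sim P(x)W(y|x)$; see [14]. Let $d=K-1$. Choose $f:\{1,\dots,K\}\to\mathbb R^d$ such that $f(X)$ has mean zero and covariance $\mathbf I$. Rotate it so that

$$\operatorname{Cov}\big(E[f(X)|Y]\big)=\Lambda^2,\qquad \Lambda=\operatorname{diag}(\rho_1,\dots,\rho_d),\quad 0\le\rho_i\le1 .$$

If $\rho_i>0$, put $g_i(Y)=E[f_i(X)|Y]/\rho_i$. If $\rho_i=0$, append an independent fair sign to $Y$, which changes neither $C_B$ nor $I^*$, and let $g_i$ be that sign. Then $g(Y)$ has mean zero and covariance $\mathbf I$. Since $1,f_1,\dots,f_d$ is an orthonormal basis for the functions of $X$,

$$E[f(X)|Y]=\Lambda g(Y),\qquad E[g(Y)|X]=\Lambda f(X). \tag{2}$$

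In both directions the average conditional covariance is $\mathbf I-\Lambda^2$.

Let $\Omega$ be the simplex with vertices $f(1),\dots,f(K)$. The origin lies in its interior. With $\zeta_t=B^{-1}\sum_k Z_t(k)f(k)$, constraint (1) is equivalent to

$$\zeta_t=\zeta_{t-1}+\frac{f(A_t)-f(X_t)}{B}\in\Omega. \tag{3}$$

The sum $F_n=\sum_{t\le n}f(A_t)$ is a martingale with bounded increments plus a bounded term. The standard consequences, valid from every state of the traffic chain, are

$$EF_n=O(1),\qquad F_n/\sqrt n\Rightarrow\mathcal N(0,\Sigma),\qquad \Pr(|F_n|>y)\le c\,e^{-y^2/(cn)}. \tag{4}$$

We call $\Sigma$ the *traffic covariance*. Memoryless traffic has $\Sigma=\mathbf I$.

## III. Framework for Analyzing the Capacity with a Large Buffer

### A. A Gaussian Tracking Problem

Fix an integer $m\ge1$ and a step $\delta>0$. A *plan* consists of a seed $U$ with values in a Polish space, a point $z_0\in\Omega$ determined by $U$, and random vectors $S_j,\xi_j\in\mathbb R^d$ for $1\le j\le m$. We require that:

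- $S_j\sim\mathcal N(0,\Sigma)$ is independent of $(U,S^{j-1},\xi^{j-1})$;
- $z_j=z_{j-1}+\sqrt\delta\,(S_j-\xi_j)$ lies in $\Omega$ almost surely.

Here $U$ represents the message, $S_j$ the arrivals and $\xi_j$ the departures. The observations are

$$\eta_j=\Lambda\xi_j+(\mathbf I-\Lambda^2)^{1/2}\mathbf n_j,$$

where the $\mathbf n_j$ are standard Gaussian vectors, independent of each other and of the plan. Let $\gamma$ denote the standard Gaussian law in any dimension. The *cost* of the plan is

$$H(\xi^m|U)+D(P_{\eta^m}\|\gamma). \tag{5}$$

The first term is Shannon entropy, which is infinite for a law that is not discrete. It pays for the corrections that the traffic forces on the codeword. The second term pays for the distortion of the output statistics. Define

$$\Gamma=\Gamma(\Omega,\Sigma,\Lambda)=\sup_{m,\delta}\ \inf_{\text{plans}}\ \frac{H(\xi^m|U)+D(P_{\eta^m}\|\gamma)}{m\delta}. \tag{6}$$

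### B. Capacity Results

**Theorem 1.** *Fix $K$, the traffic chain and the channel as in Section II. Then $\Gamma<\infty$ and, as $B\to\infty$,*

$$C_B=I^*-\frac{\Gamma(\Omega,\Sigma,\Lambda)+o(1)}{B^2}.$$

Thus the constant depends on the traffic only through its mean and covariance. It depends on the channel only through the covariance of the posterior address probabilities. Sections IV and V prove the two halves of the theorem. The next result is proved in Appendix D.

**Theorem 2.** *Suppose also that $\Sigma$ is nonsingular. Let $\lambda$ be the first Dirichlet eigenvalue of the negative Laplacian on $\Sigma^{-1/2}\Omega$. Then $\Gamma$ is nondecreasing in each $\rho_i$, and*

$$2\lambda<\Gamma(\Omega,\Sigma,0)\le\Gamma(\Omega,\Sigma,\Lambda)\le\Gamma(\Omega,\Sigma,\mathbf I)<\infty .$$

## IV. Lower Bound on the Capacity Loss

The following lemma limits how many corrections the noise can conceal.

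**Lemma 1.** *There is a constant $c_W$ such that $1-\max_k\pi(k)\le c_W I(\pi,W)$ for every input law $\pi$.*

*Proof.* Let $\alpha>0$ be the least total variation distance between two rows $W_j,W_k$. Pinsker's inequality and the triangle inequality give

$$I(\pi,W)\ge2\sum_k\pi(k)\,\mathrm{TV}(W_k,\pi W)^2\ge\frac12\sum_{j,k}\pi(j)\pi(k)\,\mathrm{TV}(W_j,W_k)^2\ge\frac{\alpha^2}{2}\big(1-\max_k\pi(k)\big).\qquad\blacksquare$$

We will use the fact that divergence is jointly lower semicontinuous under weak convergence [15]. The same then holds for mutual information.

**Proposition 1.** $\liminf_{B\to\infty}B^2\Delta_B\ge\Gamma$.

*Proof.* We may assume that $B^2\Delta_B$ tends to a finite lower limit $L$ along a subsequence. Fix $m,\delta$ and put $\ell=\lfloor\delta B^2\rfloor$ and $N=m\ell$. We construct a plan of cost at most $m\delta L$.

*Step 1: choosing a window.* Every code satisfies

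$$I(M;Y^n)=\sum_{t\le n}E\,D(W_{X_t}\|Q)-D(P_{Y^n}\|Q^n)-I(X^n;Y^n|M).$$

The arrival and departure counts of each user differ by at most $B$. By (4), the sum is therefore $nI^*+O(B)$.

Divide time into windows of $N$ slots. The divergence is at least the sum of the divergences of the windows, because $Q^n$ is a product. For a given window, let $V$ consist of $M$ and the earlier history of the traffic chain. Given $V$, the outputs in the window are independent of the earlier outputs. Hence their entropy given $M$ and the earlier outputs is at least their entropy given $V$.

Apply Fano's inequality to long codes with rates approaching $C_B$. Some window of some code, relabelled $1,\dots,N$, then satisfies

$$I(X^N;Y^N|V)+D(P_{Y^N}\|Q^N)\le N\Delta_B+1/B=m\delta L+o(1). \tag{7}$$

*Step 2: passing to a plan.* Split this window into $m$ blocks of $\ell$ slots. Let $S_j^B,\xi_j^B,\eta_j^B$ be the sums of $f(A_t),f(X_t),g(Y_t)$ over block $j$, divided by $\sqrt\ell$. Let $z_0^B$ be the buffer point at the start of the window. Write $\mathcal L_v^B$ for the law of $(z_0^B,S^B,\xi^B)$ given $V=v$.

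The $S_j^B$ are uniformly tight by (4), and $|S_j^B-\xi_j^B|$ is bounded by (3). All the laws $\mathcal L_v^B$ therefore lie in one weakly compact set. Pass to a subsequence and use Skorokhod's representation to realize the variables $V=V_B$ so that $\mathcal L^B_{V_B}$ converges almost surely to a random law $U$. Given $U$, draw $(z_0,S^m,\xi^m)$ from $U$.

This is a plan. The point $z_0$ is deterministic under $U$, and the constraints pass to the limit because $\sqrt\ell/B\to\sqrt\delta$. Given the entire past, $S_j^B$ has one of finitely many laws, each converging to $\mathcal N(0,\Sigma)$. This gives the required independence.

*Step 3: the entropy.* Put

$$I_v=I(X^N;Y^N|V=v)=\sum_t I(X_t;Y_t|Y^{t-1},V=v).$$

Let $\hat X_t$ be the most likely value of $X_t$ given $v$ and $Y^{t-1}$. By Lemma 1, the expected number of errors $\hat X_t\ne X_t$ is at most $c_WI_v$. The normalized block sums $\hat\xi^B$ of $f(\hat X_t)$ therefore satisfy

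$$E\big[|\hat\xi^B-\xi^B|\,\big|\,V=v\big]=O(I_v/\sqrt\ell).$$

Suppose that $\mathcal L^B_{v_B}\to u$. Along any subsequence on which $I_{v_B}$ is bounded, $(\xi^B,\hat\xi^B)$ converges in law to $(\xi^m,\xi^m)$ under $u$. Data processing and lower semicontinuity give

$$H(\xi^m|U=u)=I(\xi^m;\xi^m|U=u)\le\liminf I_{v_B}.$$

By Fatou's lemma, $H(\xi^m|U)\le\liminf I(X^N;Y^N|V)$.

*Step 4: the divergence.* By (2), given $X^N$, the vector $\eta_j^B-\Lambda\xi_j^B$ is a normalized sum of independent, bounded, centered terms. Since $\xi^B$ is tight, the empirical address distribution of each block tends to $P$ in probability. The conditional covariance therefore tends to $\mathbf I-\Lambda^2$, and the central limit theorem gives $\eta^B\Rightarrow\eta^m$. Under $Q^N$, the same statistic converges to $\gamma$. Hence

$$D(P_{\eta^m}\|\gamma)\le\liminf D(P_{Y^N}\|Q^N).$$

By (7), the plan costs at most $m\delta L$. $\blacksquare$

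## V. Achieving the Capacity

### A. Books, Segments and Prices

A *book* is a random probability distribution $q$ on address sequences. We write $q(x^t)$ for the probability of a prefix and $\nu=Eq$ for the mean book. The transmission is cut into *segments*, each of which uses a fresh book. There are two kinds of books. *Main books* are constructed in Section V-C. A *list book* consists of independent sequences $x(1),x(2),\dots$, each i.i.d. $P$, and gives mass $6/(\pi i)^2$ to $x(i)$.

We use the following result [12, proof of Theorem 1]. For every law $\tilde P$ on words of length $N$, one can choose an index $J$, using private randomness, so that the first $N$ letters of $x(J)$ have law $\tilde P$ and $E\log J\le D(\tilde P\|P^N)+2$. The selected word thus satisfies

$$E\log\frac1{q(X^N)}\le2D(\tilde P\|P^N)+5. \tag{8}$$

The receiver must also account for the segment lengths. Let $\langle t\rangle$ be the largest power of two dividing $t$, and set

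$$w(t)=\frac1{20}\Big(\frac{\langle t\rangle}{t}\Big)^2\min\Big\{\frac{\langle t\rangle}{B^2},\frac{B^2}{\langle t\rangle}\Big\}+w_0(t).$$

Here $w_0\ge0$ has total mass at most $1/4$ and will be specified later. Then $\sum_tw(t)\le1/2$, and for $1\le t\le N$,

$$\log\frac1{w(t)}\le3+3\log\frac N{\langle t\rangle}+\Big|\log\frac N{B^2}\Big|. \tag{9}$$

The *price* of a segment of length $\tau$, with input $X^\tau$ and output $Y^\tau$, is

$$\log\frac1{w(\tau)}+\log\frac1{q(X^\tau)}+\log\frac{(\nu W)(Y^\tau)}{Q^\tau(Y^\tau)}. \tag{10}$$

The last term vanishes for a list book.

Segments are grouped into *cycles*, each of which starts and ends in a fixed nonempty set of buffer states. A cycle has at least one segment and uses fresh randomness. Its rule depends only on the buffer and traffic states at its start. The following lemma is proved in Appendix A.

**Lemma 2.** *Suppose that the cycles never violate (1). Suppose that, from every starting state, their price and duration are integrable and $E[\text{price}]\le\sigma E[\text{duration}]$. Then $\Delta_B\le\sigma$.*

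### B. Respecting the Buffer Constraint at a Bounded Price

A segment must be interrupted before a queue runs empty. To make this cheap, we interrupt more readily in slots divisible by a large power of two.

Say that a random vector has *scale* $s$ if its norm exceeds $y$ with probability at most $ce^{-y^2/(cs^2)}$ for all $y>0$, where $c$ depends only on the traffic. A sum of boundedly many vectors of scale $s$ has scale $s$, whatever their dependence.

Given a process $G_0=0,G_1,\dots,G_N$ and a radius $r$, an *alarm* occurs at the first $t\ge1$ with

$$|G_t|>r\Big(1-\tfrac12\big(\langle t\rangle/N\big)^{1/4}\Big).$$

Let $\tau$ be this time, or $N$ if there is no alarm.

**Lemma 3.** *Let $1\le\ell\le N$. Suppose that $|G_t-G_{t-1}|\le r$ and that $G_t-G_s$ has scale $\sqrt{\min(t-s,\ell)}$ for $s<t$. Then $|G_t|\le2r$ for all $t\le\tau$, and*

$$\Pr(\text{alarm})\le E\Big[\frac N{\langle\tau\rangle};\ \text{alarm}\Big]\le\beta\Big(\frac{r^2}{N^{3/4}\ell^{1/4}}\Big),$$

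*where $\beta$ depends only on the traffic and $\beta(x)\to0$ as $x\to\infty$.*

Fix $0<\epsilon\le1/10$. Let $r_0$ be the radius of a ball about the origin contained in $\Omega$, and put $r_1=\epsilon r_0$.

**Lemma 4.** *For all large $B$, the BS can steer the buffer from any state in $(1-\epsilon)\Omega$ to within distance $r_1$ of any target in $(1-\epsilon)\Omega$. The procedure uses list books, never violates (1), and has finite expected duration. Its expected price is at most a constant $c_\epsilon$ that depends only on $\epsilon$ and the traffic.*

These lemmas are proved in Appendices B and C.

They already show that $\Gamma$ is finite. Let a cycle steer to the origin and then send an i.i.d. $P$ word from a list book. Monitor $G_t=\sum_{i\le t}(f(A_i)-f(X_i))$ with radius $r_1B/4$. Choose the word length to be a power of two of order $B^2$, small enough that the bound in Lemma 3 is at most $1/10$. While this word is sent, the buffer stays in $2\epsilon\Omega$. By (8) and (9), the cycle has expected price $O(1)$, while its expected duration is at least a constant times $B^2$. Lemma 2 gives $\Delta_B=O(B^{-2})$, so $\Gamma<\infty$ by Proposition 1.

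### C. From a Gaussian Plan to a Code

We now complete the proof of Theorem 1. Put $\theta=1-3\epsilon$ and fix $T\ge3$. Let $m$ be large in terms of $\epsilon$ and $T$, and put $\delta=T/m$. By (6), there is a plan of cost at most $\Gamma T+1$. We keep this plan fixed as $B\to\infty$.

*Step 1: regularizing the plan.* For $0<\kappa<1$ and a quantizer $[\cdot]$ with finitely many values, let

$$\xi_j'=\kappa[\xi_j]+\sqrt{1-\kappa^2}\,\mathbf n_j',$$

where the $\mathbf n_j'$ are fresh standard Gaussian vectors. Let $\eta'$ be the observation sequence produced by $\xi'$. We can choose $\kappa$, and then the quantizer, so that

$$\Pr\Big(\sqrt\delta\sum_j|\xi_j'-\xi_j|\ge\frac{r_1}2\Big)<\frac1m,\qquad D(P_{\eta'}\|\gamma)\le D(P_{\eta^m}\|\gamma)+1. \tag{11}$$

Indeed, $\xi_j-S_j$ is bounded, so $\xi_j$ is square integrable. The first inequality holds when $\kappa$ is close to $1$ and $[\xi_j]$ is close to $\xi_j$ in mean square.

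For the second, omit the quantizer at first. Then $\eta'$ has the law of $\kappa\eta^m+\sqrt{1-\kappa^2}\,\mathbf n'$. This operation preserves $\gamma$ and cannot increase the divergence. With the quantizer,

$$D(P_{\eta'}\|\gamma)=E\,D(P_{\eta'|[\xi]}\|\gamma)-I([\xi];\eta').$$

As the quantizer is refined, the first term converges, since it is the mean of a quadratic function of $[\xi]$. The mutual information is lower semicontinuous. This proves (11).

*Step 2: the main book.* Put $\ell=\lfloor\delta\theta^2B^2\rfloor$ and $N=(m+1)\ell$. A main word consists of blocks $0,\dots,m$, each of length $\ell$. For a quantizer value $b$, let $\varphi_b$ be the density of $\mathcal N(\kappa b,(1-\kappa^2)\mathbf I)$ relative to $\gamma$. It is bounded and uniformly continuous. Define a law on blocks by

$$\nu_b(x^\ell)\ \propto\ P^\ell(x^\ell)\,\varphi_b\Big(\ell^{-1/2}\sum_tf(x_t)\Big).$$

By the central limit theorem, the normalizing constant tends to $1$, and the normalized sum under $\nu_b$ converges to $\mathcal N(\kappa b,(1-\kappa^2)\mathbf I)$.

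To generate a main book, draw independently a seed $U$, a block $x_0\sim P^\ell$, and blocks $x_j(b)\sim\nu_b$ for all $j$ and $b$. The book $q$ is the law of the word

$$x_0\ x_1([\xi_1])\cdots x_m([\xi_m])$$

when $\xi^m$ is drawn from the plan conditionally on $U$.

A cycle first steers to the target $\theta z_0(U)$ and then sends a main segment. Let $S_j^B$ be the sum of $f(A_t)$ over block $j-1$, divided by $\sqrt\ell$. By (4), for each traffic state at the start of that block, $S_j^B$ can be coupled with $S_j\sim\mathcal N(0,\Sigma)$ so that their difference tends to zero in probability.

After block $j-1$, the BS samples $S_j$ from this coupling. It then samples $\xi_j$ from its conditional law in the plan given $(U,S^j,\xi^{j-1})$, and sends $x_j([\xi_j])$. Let $\xi_j^B$ be the normalized sum of $f$ over this transmitted block.

The segment may be interrupted, but for the analysis we continue all variables through slot $N$. Then $(U,S^m,\xi^m)$ has exactly the law of the plan. Consequently $X^N\sim\nu$ and

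$$E\log\frac1{q(X^N)}\le H(\xi^m|U). \tag{12}$$

*Step 3: the output divergence.* Under i.i.d. pairs $(X_t,Y_t)$ with law $P(x)W(y|x)$,

$$\frac{(\nu_bW)(Y^\ell)}{Q^\ell(Y^\ell)}=(1+o(1))\,E\Big[\varphi_b\Big(\ell^{-1/2}\sum_tf(X_t)\Big)\Big|Y^\ell\Big].$$

By (2) and the central limit theorem applied conditionally on $Y^\ell$, this differs from $\Phi_b(\ell^{-1/2}\sum_tg(Y_t))$ by a term that vanishes in probability, where

$$\Phi_b(y)=E\,\varphi_b\big(\Lambda y+(\mathbf I-\Lambda^2)^{1/2}\mathbf n\big).$$

The Gaussian channel is reversible with respect to $\gamma$. Hence $\Phi_b$ is the density of $\eta_j'$ given $[\xi_j]=b$, relative to $\gamma$.

The ratio $(\nu W)/Q^N$ is a fixed finite mixture of products of the block ratios, and it is uniformly bounded. Bounded convergence, applied to $u\log u$, gives

$$D(\nu W\|Q^N)\longrightarrow D(P_{\eta'}\|\gamma). \tag{13}$$

*Step 4: enforcing the constraint.* Count time from the start of the main segment. Put $R_t=0$ for $t\le\ell$. For $t=(j+s)\ell$ with $1\le j\le m$ and $0<s\le1$, put

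$$R_t=\sqrt\ell\Big(\sum_{i<j}(S_i^B-\xi_i^B)+s(S_j^B-\xi_j^B)\Big).$$

Let $G_t=B(\zeta_t-\zeta_0)-R_t$. The BS ends the segment early in either of two cases:

- Before block $j\ge1$, it finds that $|R_{(j+1)\ell}/B-\theta(z_j-z_0)|>r_1/2$. This quantity is already known at that time.
- The process $G$ raises an alarm with radius $r=r_1B/4$.

In the first test, the vector inside the norm converges in law, jointly in $j$, to $\theta\sqrt\delta\sum_{i\le j}(\xi_i-\xi_i')$. By (11), the first case has probability at most $1/m$ for large $B$.

For the second case, let $\bar F$ interpolate $F$ linearly between multiples of $\ell$, with $\bar F=0$ at negative times. Up to signs, $G_t$ is the sum of three terms:

1. $F_t-\bar F_{t-\ell}$;
2. $\sum_{i\le\min(t,\ell)}f(X_i)$;
3. within block $j\ge1$, the term $\sum_{j\ell<i\le t}f(X_i)-s\sqrt\ell\,\xi_j^B$.

Each has bounded steps and scale $\sqrt\ell$, and its increments over $k\le\ell$ slots have scale $\sqrt k$. For the first two terms this follows from (4) and Hoeffding's inequality. For the third, a block drawn from $\nu_b$ is uniformly ordered given its composition, so Hoeffding's inequality for sampling without replacement [16] applies. These estimates do not depend on the plan.

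Lemma 3 therefore applies for large $B$, with

$$\frac{r^2}{N^{3/4}\ell^{1/4}}\ge\frac{r_1^2\,m}{16T(m+1)^{3/4}}.$$

The right side tends to infinity with $m$.

Until the segment ends, $\zeta_t$ is within $r_1+r_1/2+r_1/2$ of the polygonal path through $\theta z_0,\dots,\theta z_m$. By convexity,

$$\zeta_t\in(\theta+2\epsilon)\Omega=(1-\epsilon)\Omega .$$

Thus (1) always holds, and the next cycle can begin.

*Step 5: the price.* Put $w_0(j\ell)=1/(8(m+2-j)^2)$ for $1\le j\le m+1$, and $w_0=0$ elsewhere. Let $\tau$ be the length of the main segment, and let $\beta$ be the bound from Lemma 3. By (9), for large $B$,

$$E\log\frac1{w(\tau)}\le\log8+\frac{\log(8(m+1)^2)}m+\beta\,(6+\log 2T).$$

We take $m$ large enough that this is at most $3$ and that $\Pr(\tau<N)\le\beta+1/m\le\epsilon$. This choice does not depend on the plan.

The second term of (10) is bounded in mean by (12), since $q(X^\tau)\ge q(X^N)$. For the third, put $L_t=(\nu W)(Y^t)/Q^t(Y^t)$. Since $Y^N\sim\nu W$, we have $E[L_t/L_N]\le1$ for each fixed $t$. Therefore $E[w(\tau)L_\tau/L_N]\le\sum_tw(t)\le1$, and Jensen's inequality gives

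$$E\log L_\tau\le D(\nu W\|Q^N)+E\log\frac1{w(\tau)}.$$

By (11)–(13), for large $B$ a cycle has expected price at most $\Gamma T+9+c_\epsilon$. Its expected duration is at least $(1-\epsilon)N\ge(1-\epsilon)\theta^2TB^2$. Lemma 2 yields

$$\limsup_{B\to\infty}B^2\Delta_B\le\frac{\Gamma+(9+c_\epsilon)/T}{(1-\epsilon)(1-3\epsilon)^2}.$$

Let $T\to\infty$ and then $\epsilon\to0$. Together with Proposition 1, this proves Theorem 1. $\blacksquare$

## VI. Further Considerations and Numerical Illustrations

We return to the two addresses of [1], with memoryless traffic and $P(1)=a$. Then $\Omega$ is an interval of length $1/\sqrt{a(1-a)}$, and $\Lambda$ is a single number $\rho$ given by

$$\rho^2=a(1-a)\sum_y\frac{(W(y|1)-W(y|0))^2}{Q(y)}.$$

Definition (6) is invariant under translation of $\Omega$, and dilating $\Omega$ by a factor $c$ divides $\Gamma$ by $c^2$. Put $\Gamma_2(\rho)=\Gamma([0,1],1,\rho)$. Theorems 1 and 2 give the following.

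**Corollary 1.** *For two users, memoryless traffic with $0<a<1$, and any fixed finite channel with distinct rows,*

$$C_B=I^*-\frac{a(1-a)\Gamma_2(\rho)+o(1)}{B^2}.$$

*The function $\Gamma_2$ is nondecreasing, and $2\pi^2<\Gamma_2(0)\le\Gamma_2(1)<\infty$.*

The three error models of [1], each with error parameter $p$, are compared below.

| Error model | $\rho^2$ | $p$ giving $\rho^2=0.64$ at $a=\frac12$ | $I^*$ at that $p$ (bits) |
|---|---|---|---|
| Erasure | $1-p$ | $0.36$ | $0.640$ |
| Binary symmetric | $\dfrac{a(1-a)(1-2p)^2}{Q(0)Q(1)}$ | $0.1$ | $0.531$ |
| Z-channel | $\dfrac{(1-a)(1-p)}{1-a(1-p)}$ | $9/41$ | $0.585$ |

These channels have different limiting capacities but exactly the same leading loss. The constant also stays bounded away from zero as the channel deteriorates, although $I^*$ vanishes. There is no contradiction, because $B\to\infty$ is taken with the channel fixed.

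Finally, we consider a receiver that knows the traffic. The following is proved in Appendix E.

**Proposition 2.** *For memoryless traffic, if the receiver also observes the arrivals, the capacity is at least $I^*-(2\lambda+o(1))/B^2$.*

By Theorem 2, ignorance of memoryless arrivals thus costs an additional amount of order $B^{-2}$ for every fixed $K$ and every channel with distinct rows. For two equally loaded users, $2\lambda=\pi^2/2$ is the constant in the anonymity formula of Section I-B. No protocol code for an uninformed receiver attains it.

## VII. Conclusion

For a fixed number of users, finite Markov traffic and a finite memoryless channel, reordering through a buffer of size $B$ loses $(\Gamma+o(1))/B^2$ nats per slot. With memoryless traffic and an error-free link, frames using the same storage lose order $(\log B)/B$. The constant $\Gamma$ is the value of a Gaussian tracking problem and depends only on first and second moments.

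We have not evaluated $\Gamma$ numerically or in closed form, and we have not shown that its monotonicity in the correlations is strict. The model constrains storage and mean delay. It does not impose a deadline on individual packets.

## Appendix

### A. Proof of Lemma 2

Give each message two independent sequences of independent books, one sequence of each kind. The BS uses the books of its message in order. It begins with direct moves, sent as segments of length one, to reach a permitted starting state.

A *parsing* is a nonempty list of segment kinds and lengths with total length at most $n$. It cuts a prefix of the output into pieces $y_{(i)}$ and assigns a distinct book $q_i$, with mean $\nu_i$, to each piece. The receiver gives each message the score

$$\sum_{\text{parsings}}\ \prod_iw(\tau_i)\frac{(q_iW)(y_{(i)})}{(\nu_iW)(y_{(i)})},$$

where $0/0=0$. The books of an incorrect message are independent of the output and of each other. Its expected score is therefore at most $\sum_{k=1}^n(2\sum_tw(t))^k\le n$.

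For the correct message, keep only the actual parsing up to the end $n'\le n$ of the last completed cycle. Since $(qW)(y)\ge q(x)W(y|x)$, the logarithm of the score is at least

$$\sum_{t\le n'}\log\frac{W(Y_t|X_t)}{Q(Y_t)}-(\text{total price up to }n').$$

Cycles that start from the same buffer and traffic state have i.i.d. price–duration pairs, and there are finitely many such states. The strong law gives $n'/n\to1$ and a total price of at most $n\sigma+o(n)$ almost surely. The departure frequencies tend to $P$, so the martingale strong law shows that the displayed sum is $nI^*+o(n)$.

Take $R<R'<I^*-\sigma$, use $\lceil e^{nR}\rceil$ messages, and decode to the unique message with score above $e^{nR'}$. By Markov's inequality and the union bound, the error probability tends to zero. Fixing the books and the private randomness gives deterministic codes. $\blacksquare$

### B. Proof of Lemma 3

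Before time $\tau$ the norm is at most $r$, and one step adds at most $r$.

Suppose that the alarm occurs at $t$, and put $k=\langle t\rangle$ and $u=N/k$. The time $t-k$ is either zero or divisible by $2k$, and it raised no alarm. Comparing the two thresholds gives

$$|G_t-G_{t-k}|>\tfrac r2(2^{1/4}-1)u^{-1/4}>\tfrac r{11}u^{-1/4}.$$

At most $u$ times $t\le N$ have $\langle t\rangle=k$. Also $\min(k,\ell)\le N^{3/4}\ell^{1/4}u^{-3/4}$. With $x=r^2/(N^{3/4}\ell^{1/4})$, we obtain

$$E\Big[\frac N{\langle\tau\rangle};\ \text{alarm}\Big]\le\sum_uc\,u^2\exp\Big(-\frac{x\,u^{1/4}}{121c}\Big).$$

The values of $u$ are at least $1$ and form a geometric progression of ratio $2$. The sum therefore tends to zero as $x\to\infty$, uniformly in $N$. $\blacksquare$

### C. Proof of Lemma 4

All constants here depend only on $\epsilon$ and the traffic. Let $z^*$ be the target and put $\alpha=r_1/\operatorname{diam}\Omega\le1/20$. Define the gauge

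$$\|v\|_*=\inf\{s>0:v\in s(\Omega-z^*)\}.$$

It is subadditive and satisfies $|v|/\operatorname{diam}\Omega\le\|v\|_*\le|v|/r_1$.

The *margin* of a point $\zeta$ is $\mu=1-\|\zeta-z^*\|_*$. It is nonnegative exactly on $\Omega$. Initially $\zeta+\alpha(\zeta-z^*)\in\Omega$, so the initial margin is at least $\alpha/2$. We stop when $\mu\ge1-\alpha$, which implies $|\zeta-z^*|\le r_1$. Until then we proceed as follows, with a large constant $c_2$.

*If $\mu B\ge c_2$, send one segment.* Put $r=\alpha r_1\mu B/4$. Choose $c_1$ such that $\beta(x)\le1/10$ for $x\ge c_1$, and let $N$ be the largest power of two not exceeding $r^2/c_1$. Put

$$v=\frac{\mu B(\zeta-z^*)}N,\qquad \tilde P(k)=P(k)\big(1+v^{\mathsf T}f(k)\big).$$

Here $N$ has order $(\mu B)^2$ and $|v|=O(1/(\mu B))$. For large $c_2$, therefore, $\tilde P$ is a distribution. Under $\tilde P$ the mean of $f$ is $v$, and $D(\tilde P^N\|P^N)\le N|v|^2=O(1)$.

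Select a word with law $\tilde P^N$ and send it until the time $\tau$ of Lemma 3, applied with $\ell=N$ to

$$G_t=\sum_{i\le t}\big(f(A_i)-f(X_i)+v\big).$$

The steps of $G$ are at most $r$ when $c_2$ is large. For $t\le\tau$,

$$\zeta_t-z^*=(1-\mu t/N)(\zeta-z^*)+G_t/B,\qquad \|G_t/B\|_*\le\alpha\mu/2 .$$

The margin at time $t$ is thus at least $\mu+\mu(1-\mu)t/N-\alpha\mu/2$. In particular it never falls below $\mu(1-\alpha/2)>0$. With probability at least $9/10$ there is no alarm, and the final margin $\mu'$ is at least $\mu(1+\alpha/2)$. Hence

$$E[\mu'^{-2}]\le\mu^{-2}\Big(\frac{0.9}{(1+\alpha/2)^2}+\frac{0.1}{(1-\alpha/2)^2}\Big)\le(1-\alpha/2)\,\mu^{-2}. \tag{14}$$

By (8) and (9), the expected price of the segment is $O(1+\log(1/\mu))=O(\mu^{-2})$.

*If $\mu B<c_2$, finish by direct moves* to a buffer state within $r_1$ of $z^*$. Each slot is a segment of length one. By (8), applied to a point mass, and (9), its expected price is $O(\log B)$. The expected total is $O(B\log B)=O(B^2)=O(\mu^{-2})$.

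By (14), the expected sum of $\mu^{-2}$ over all stages is at most $(2/\alpha)(2/\alpha)^2$. This bounds the expected price. Since $\mu\le1$, it also bounds the expected number of stages, so the expected duration is finite. $\blacksquare$

### D. Proof of Theorem 2

Decreasing $\rho_i$ amounts to passing $\eta^m$ through a further Gaussian channel that preserves $\gamma$. This proves monotonicity. Theorem 1 for the error-free channel gives $\Gamma(\Omega,\Sigma,\mathbf I)<\infty$.

It remains to treat $\Lambda=0$, where the cost is $H(\xi^m|U)$. After a linear change of coordinates we may assume $\Sigma=\mathbf I$. Let $\pi^*$ be the law whose density is the square of the normalized first Dirichlet eigenfunction of $\Omega$.

*Step 1: entropy production.* For a law $\pi$ on $\Omega$, let $p$ be the density of $z+\sqrt\delta S$, where $z\sim\pi$ and $S\sim\gamma$ are independent. Put

$$J_\delta(\pi)=2\int|\nabla\sqrt p|^2,$$

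which is half the Fisher information of $p$. By de Bruijn's identity, $J_\delta(\pi)$ is the derivative in $\delta$ of the differential entropy $h(z+\sqrt\delta S)$. It is nonincreasing in $\delta$ [17]. Thus

$$h(z+\sqrt\delta S)\ge h(z)+\delta J_\delta(\pi). \tag{15}$$

For any laws $\pi_\delta$ on $\Omega$, as $\delta\to0$,

$$\liminf J_\delta(\pi_\delta)\ge2\lambda,\qquad\text{and}\qquad J_\delta(\pi_\delta)\to2\lambda\ \text{ implies }\ \pi_\delta\Rightarrow\pi^*. \tag{16}$$

To see this, suppose that $J_\delta(\pi_\delta)$ is bounded. By Rellich's theorem and tightness, a subsequence of the functions $\sqrt p$ converges weakly in $H^1(\mathbb R^d)$ and strongly in $L^2$. The limit has unit norm and vanishes outside the simplex, so it lies in $H_0^1(\Omega)$. The variational principle for $\lambda$ and the simplicity of the first eigenvalue give (16).

*Step 2: the weak inequality.* For a plan of finite cost, put $\mathcal F_j=(U,\xi^j)$, and let $\pi_j$ be the conditional law of $z_j$ given $\mathcal F_j$. Given $\mathcal F_j$, the point $z_j$ is a translate of $z_{j-1}+\sqrt\delta S_j$. Therefore

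$$H(\xi_j|\mathcal F_{j-1})\ge h(z_{j-1}+\sqrt\delta S_j|\mathcal F_{j-1})-h(z_j|\mathcal F_j).$$

Summing and using (15),

$$H(\xi^m|U)\ge\delta\sum_{j=1}^{m-1}EJ_\delta(\pi_j)+\frac d2\log(2\pi e\delta)-\log\operatorname{vol}\Omega. \tag{17}$$

Letting $m\to\infty$ and then $\delta\to0$ gives $\Gamma\ge2\lambda$.

*Step 3: strictness.* Suppose that $\Gamma=2\lambda$. Fix a small $s>0$, put $\delta=s/k$, and let $k\to\infty$. Take $m=k^2$ and plans of cost at most $2\lambda m\delta+1$. The last two terms of (17) are then $o(m\delta)$.

Choose $j$ uniformly from $\{1,\dots,m-k-1\}$, independently of the plan. By (16) and (17), both $J_\delta(\pi_j)$ and $J_\delta(\pi_{j+k})$ tend to $2\lambda$ in probability. Hence the variances of $\pi_j$ and $\pi_{j+k}$ tend in probability to the variance $\sigma_*^2$ of $\pi^*$. Here variance means the trace of the covariance matrix.

The entropy of $\mathbf c=(\xi_{j+1},\dots,\xi_{j+k})$ given the realized $(j,\mathcal F_j)$ has mean at most $2\lambda s+o(1)$. It is therefore at most $3\lambda s$ with probability at least $1/3-o(1)$. We can thus fix a realization of $(j,\mathcal F_j)$ under which:

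- $H(\mathbf c)\le3\lambda s$;
- $\operatorname{Var}(z_j)=\sigma_*^2+o(1)$;
- with probability above $1/2$, $\operatorname{Var}(z_{j+k}|\mathbf c)=\sigma_*^2+o(1)$.

Let $\mathbf c^*$ be the most likely value of $\mathbf c$, and let its probability be $1-u$. We have $1-u\ge e^{-H(\mathbf c)}$ and $u\log(1/u)\le H(\mathbf c)$. For small $s$ these give

$$u\le\frac{3\lambda s}{\log(1/(3\lambda s))}<\frac12. \tag{18}$$

In particular, the third property holds at $\mathbf c^*$.

Let $v=z_j+\sqrt\delta\,(S_{j+1}+\dots+S_{j+k})$. Its variance is $\sigma_*^2+ds+o(1)$. Given $\mathbf c=\mathbf c^*$, it is a translate of $z_{j+k}$ and has variance $\sigma_*^2+o(1)$.

Put $\bar v=E[v|\mathbf c=\mathbf c^*]$, which is bounded. Since $v$ is a bounded vector plus $\sqrt s$ times a standard Gaussian vector, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}(v)\le\operatorname{Var}(v|\mathbf c=\mathbf c^*)+E\big[|v-\bar v|^2;\ \mathbf c\ne\mathbf c^*\big]\le\sigma_*^2+c\,(u+s\sqrt u)+o(1),$$

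where $c$ depends only on $\Omega$. Thus $d\le c\,(u/s+\sqrt u)+o(1)$ as $k\to\infty$. By (18), this is false when $s$ is small enough. $\blacksquare$

### E. Proof of Proposition 2

Let $Z$ have a law $\pi$ on the buffer states, and let $A\sim P$ be independent of $Z$. Use the scheduler of [11]: when $Z_{t-1}+e_{A_t}=v$, serve user $k$ with probability $\Pr(A=k\,|\,Z+e_A=v)$. This rule preserves $\pi$. In stationarity, the logarithm of the chosen probability divided by $P(X_t)$ has mean $I(A;Z+e_A)$.

Use direct moves to enter a recurrent class in which this mean is no larger. Put $L_X=\Pr(X^n|A^n)/P^n(X^n)$. By the ergodic theorem,

$$\log L_X\le nI(A;Z+e_A)+o(n).$$

Give each message independent random numbers with which to run the scheduler. Knowing $A^n$, the receiver computes the word $x^n$ of each message and its score $W^n(Y^n|x^n)/\Pr(Y^n|A^n)$. An incorrect message has mean score at most $1$.

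Put $L_Y=\Pr(Y^n|A^n)/Q^n(Y^n)$. The correct message has log-score $nI^*-\log L_Y+o(n)$. Direct summation gives $E[L_Y/L_X]\le1$, so $\log L_Y\le\log L_X+o(n)$ in probability. Threshold decoding therefore achieves every rate below $I^*-I(A;Z+e_A)$.

Now take $\pi$ proportional to $\psi(\zeta)^2$, where $\psi\ge0$ is smooth, nonzero and compactly supported in the interior of $\Omega$. With $\operatorname{Ent}_P(u)=E[u\log u]-Eu\log Eu$, we have

$$I(A;Z+e_A)=\sum_v\operatorname{Ent}_P\big(k\mapsto\pi(v-e_k)\big).$$

On a finite space, $\operatorname{Ent}_P(\phi^2)\le c\operatorname{Var}_P\phi$, and the ratio $\operatorname{Ent}_P(\phi^2)/\operatorname{Var}_P\phi$ tends to $2$ as $\phi$ tends to a positive constant. Moreover, uniformly in $\zeta$,

$$B^2\operatorname{Var}_P\psi\big(\zeta-f(A)/B\big)\to|\nabla\psi(\zeta)|^2 .$$

Dominated convergence of the Riemann sums gives

$$B^2I(A;Z+e_A)\to\frac{2\int|\nabla\psi|^2}{\int\psi^2}.$$

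The infimum over $\psi$ is $2\lambda$. $\blacksquare$
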